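\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amssymb}
\newtheorem{Definition}{Definition}
\newtheorem{Remark}{Remark}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\Re}{\operatorname{Re}}
\newcommand{\done}{\hfill$\square$\medskip}

\begin{document}

\title{\Large Global Structural Identifiability of Fractional Order Battery Models\\ with Any Number of Constant Phase Elements}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines the structural identifiability of the fractional order equivalent circuit model (FO-ECM) in which an ohmic resistor is in series with $n$ branches, each a resistor in parallel with a constant phase element. The model is discretised by the Gr\"unwald--Letnikov scheme with a known sample time and memory length $T$. It is proved that there is an absolute constant $T_0$ such that, for every $n$ and every $T\ge\min\{20n,T_0\}$, the transfer function determines the parameters up to the ordering of the branches. This holds at every parameter vector in which no two branches have both the same fractional order and the same $RC$ product, and that condition is necessary. The data length is also determined for the full-memory model, started from rest and observed without noise, with a known input whose first sample is nonzero. For almost every parameter vector, $3n+2$ output samples give uniqueness up to ordering. With $3n+1$ samples, uniqueness fails on an open set.
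\end{abstract}

\begin{IEEEkeywords}
Global identifiability, Fractional order systems, Constant phase elements, Data length, Batteries.
\end{IEEEkeywords}

\section{Introduction}
The fitted parameters of a circuit can be given a physical meaning only if no other values explain the same data. \emph{Structural identifiability} asks this question for exact data \cite{Bellman,Ljung}. For Randles circuits with any number of ideal capacitors it is answered in \cite{Randles}. Battery models often replace the capacitors by constant phase elements (CPEs). This gives fractional order equivalent circuit models (FO-ECMs), whose orders are unknown and in general non-commensurate.

Alavi, Mahdi, Jacob, Payne and Howey \cite{Source} studied discretised FO-ECMs through the coefficient map. They state that a model with finitely many CPEs is identifiable, meaning that finitely many parameter vectors share its transfer function. Their proofs cover one CPE, where identifiability is global, and two CPEs. Soleymani Aghdam, Alavi and Saif \cite{Aghdam} gave a numerical test of global identifiability for two CPEs, one of them a Warburg term, and listed larger circuits as an open problem. Related work treats commensurate models in the frequency domain \cite{Nazarian}, Bayesian inference for FO-ECMs \cite{Jacob}, and the estimation of orders from state measurements \cite{Zhang}. We know of no proof for a general number $n$ of CPEs.

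This paper proves global identifiability, up to the ordering of the branches, for every $n$. The main result, Proposition~\ref{prop:main}, holds at \emph{every} parameter vector in which no two branches can be merged into one. It allows Warburg terms and repeated or commensurate orders. It needs a memory length $T\ge\min\{20n,T_0\}$, where the constant $T_0$ does not depend on $n$; its value is not computed here. The difficulty is that different branches can have common poles, which might cancel when two circuits are subtracted. We show that every branch has a pole at which this cannot happen.

Uniqueness of the transfer function does not say how long an experiment must be. Proposition~\ref{prop:data} treats noise-free records of the full-memory model that start from rest with a nonzero input. There are $3n+1$ parameters, and the least number of samples that determines almost every circuit is exactly $3n+2$. With $n4^n+1$ samples, every circuit without mergeable branches is determined.

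Two general ideas are borrowed. Separating the terms of a sum by their complex poles is familiar from the identifiability of neural networks \cite{Fefferman}. Deducing generic uniqueness from the singularities of a tangent hyperplane section comes from the theory of weakly defective varieties \cite{CC}. Secant variety methods give comparable counts for mixture distributions \cite{HRSY}.

\section{Model Structure}
This section recalls the model of \cite{Source}. The circuit has impedance
\[
R_\infty+\sum_{i=1}^n\frac{1}{R_i^{-1}+C_is^{\alpha_i}}.
\]
The parameter vector $\theta$ ranges over the set $\Theta_n$ given by $R_\infty>0$, $0<R_i\le\infty$, $C_i>0$ and $0<\alpha_i<1$. A branch with $R_i=\infty$ is a Warburg term. The sample time $T_s$ is known, so equivalent coordinates are $\alpha_i$ and
\[
d=R_\infty,\qquad b_i=\frac{T_s^{\alpha_i}}{C_i}>0,\qquad \lambda_i=\frac{T_s^{\alpha_i}}{R_iC_i}\ge0 .
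\]
We call $p_i=(\alpha_i,\lambda_i)\in(0,1)\times[0,\infty)$ the \emph{type} of branch $i$.

Write $(1-w)^\alpha=1-\sum_{j\ge1}c_j(\alpha)w^j$, so that
\begin{equation}\label{eq:c}
c_1=\alpha,\qquad (j+1)c_{j+1}=(j-\alpha)c_j,\qquad 0<c_j\le 1/j .
\end{equation}
The Gr\"unwald--Letnikov scheme gives the state-space model
\begin{equation}\label{eq:ss}
x_{i,k+1}=-\lambda_ix_{i,k}+\sum_{j=0}^kc_{j+1}(\alpha_i)x_{i,k-j}+b_iu_k,\qquad y_k=du_k+\sum_{i=1}^nx_{i,k}.
\end{equation}
Keeping the terms with $j\le T$ gives the transfer function analysed in \cite{Source,Aghdam}:
\begin{equation}\label{eq:tf}
H(z,\theta)=d+\sum_{i=1}^n\frac{b_i}{Q_{\alpha_i}(z)+\lambda_i},\qquad Q_\alpha(z)=z-\sum_{j=0}^Tc_{j+1}(\alpha)z^{-j}.
\end{equation}
In those papers the memory length $T$ is set equal to the data length. The \emph{poles of the type} $(\alpha,\lambda)$ are the zeros of $z^T(Q_\alpha+\lambda)$, a monic polynomial of degree $T+1$ with nonzero constant term.

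Two integral representations will be needed. For $0<t<1$ put
\[
\xi=\frac{1-t}{t},\qquad d\nu_\alpha=\frac{\sin\pi\alpha}{\pi}\,\xi^\alpha\,dt .
\]
Euler's beta integral gives
\begin{equation}\label{eq:beta}
c_{j+1}(\alpha)=\int_0^1t^j\,d\nu_\alpha,\qquad 1=\int_0^1\frac{d\nu_\alpha}{1-t}.
\end{equation}
Let $E_\alpha(z)=z(1-1/z)^\alpha$ on $\mathbb C\setminus[0,1]$, with the principal power. Summing a geometric series for $|z|>1$ and continuing analytically gives
\begin{equation}\label{eq:tail}
Q_\alpha(z)=E_\alpha(z)+z^{-T}\int_0^1\frac{t^{T+1}}{z-t}\,d\nu_\alpha .
\end{equation}

\section{Structural Identifiability}
This section defines identifiability for these circuits and reduces it to linear independence. The \emph{data} are either the function \eqref{eq:tf} or a finite output record of \eqref{eq:ss}.

\begin{Definition}
The model is \emph{identifiable} at $\theta$ if finitely many $\theta^*\in\Theta_n$ give the same data as $\theta$, and \emph{unidentifiable} at $\theta$ otherwise. It is \emph{globally identifiable} at $\theta$ if every such $\theta^*$ arises from $\theta$ by permuting the branches. \hfill$\square$
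\end{Definition}

Ordering the types lexicographically removes the permutations.

\begin{Definition}
The vector $\theta$ is \emph{reduced} if its types are distinct, that is, if the pairs $(\alpha_i,R_iC_i)$ are distinct. \hfill$\square$
\end{Definition}

\begin{Remark}\label{rem:merge}
If $p_i=p_j$ with $i\ne j$, the data depend on $b_i$ and $b_j$ only through their sum. Hence the model is unidentifiable at every $\theta$ that is not reduced. \hfill$\square$
\end{Remark}

\begin{Lemma}\label{lem:red}
Suppose that the data determine $d$ and $\sum_ib_iG(p_i)$, where $G$ takes values in a real vector space. If the values of $G$ at any $2n$ distinct types are linearly independent, then the model is globally identifiable at every reduced $\theta\in\Theta_n$.
\end{Lemma}

\noindent{\it Proof:} The relation $\sum_ib_iG(p_i)=\sum_ib_i^*G(p_i^*)$ involves at most $2n$ types, so each type has the same total weight on both sides. The $n$ distinct types of $\theta$ have positive weights. Each therefore occurs exactly once in $\theta^*$, with the same weight. \done

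The following classical facts are used; see \cite[Part V]{PS} for (F1) and (F2), and \cite{GK,Karlin} for (F3).
\begin{itemize}
\item[(F1)] A nontrivial real combination of $m$ distinct real exponentials has at most $m-1$ real zeros, counted with multiplicity. The same holds for the positive zeros of a combination of $m$ distinct real powers.
\item[(F2)] If a continuous $\rho\not\equiv0$ changes sign at most $m$ times on $(0,\infty)$ and $\int_0^\infty e^{-ts}\rho(s)\,ds$ converges for $t>0$, then this transform has at most $m$ positive zeros.
\item[(F3)] A nonsingular matrix whose minors are all nonnegative, and whose first sub- and superdiagonal entries are positive, has distinct eigenvalues. The Toeplitz matrix $[1/(j-i)!]$, with zero entries for $j<i$, has nonnegative minors.
\end{itemize}

\section{Structural Identifiability in Battery Systems}
A short generic argument is given first. It is followed by the result for all parameter vectors, and then by the analysis of finite records.

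\subsection{Almost all parameter vectors}

\begin{Proposition}\label{prop:gen}
{\it For every $n\ge1$ and $T\ge2$, the model \eqref{eq:tf} is globally identifiable at almost every $\theta\in\Theta_n$. This is false for $T=1$.}
\end{Proposition}

\noindent{\it Proof:} Fix the orders. If $\lambda_1,\dots,\lambda_n$ successively avoid finitely many values, then $H$ has $n(T+1)$ distinct simple poles. The branches of any $\theta^*$ with the same $H$ must divide these poles into $n$ sets of size $T+1$. The branch with pole set $S$ equals $b^*z^T/\prod_{s\in S}(z-s)$, so $S$ fixes the ratios of its residues. If $S$ contains poles of two branches $i\ne j$ of $\theta$, this fixes $b_i/b_j$. There are finitely many sets $S$, so for almost all $b$ the two circuits have the same branch denominators, and hence the same weights. A denominator determines its type, since it gives $\alpha-\lambda$ and $c_3/c_2=(2-\alpha)/3$.

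For $T=1$, take all $\alpha_i<1/2$ and $\alpha_1-\lambda_1<0$. Replacing $\alpha_1$ by $1-\alpha_1$, with $b_1$ and $\alpha_1-\lambda_1$ fixed, preserves $H$ and is not a permutation. \done

\subsection{All parameter vectors}

\begin{Proposition}\label{prop:main}
{\it There is an absolute constant $T_0$ with the following property. For every $n\ge1$ and $T\ge\min\{20n,T_0\}$, the model \eqref{eq:tf} is globally identifiable at $\theta\in\Theta_n$ if and only if $\theta$ is reduced. For $T\ge T_0$, the transfer function of a reduced circuit also determines its number of branches.}
\end{Proposition}

\smallskip
The proof has four steps. The first three describe the poles, and the last excludes their cancellation.

\smallskip
{\em Step 1:} We locate the poles and count the types that can share one.

\begin{Lemma}\label{lem:poles}
\emph{(a)} A nonreal number is a pole of at most two types, and these have different orders.

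\emph{(b)} For $1\le k\le\lfloor T/2\rfloor-1$, every type has a pole with $(2k-1)\pi/T<\arg z<(2k+1)\pi/T$ and $|z|<2$.
\end{Lemma}

\noindent{\it Proof:} By conjugation, assume $\Im z>0$. Use \eqref{eq:beta} together with the identities
\[
\sum_{j=0}^T(t/z)^j=\frac{z-t^{T+1}z^{-T}}{z-t},\qquad |z-t|^2+t(1-t)=(1-t)|z|^2+t|z-1|^2 .
\]
They give
\begin{equation}\label{eq:kernel}
\frac{\Im Q_\alpha(z)}{\Im z}=\int_0^1\frac{t^{T+1}q(t)}{|z-t|^2}\,d\nu_\alpha,\qquad
q(t)=\frac{|z|^2}{t^{T+1}}+\frac{|z-1|^2}{t^T(1-t)}+\frac{\Im\big(z^{-T}(\bar z-t)\big)}{\Im z}.
\end{equation}
The function $q$ does not depend on $\alpha$. Its first term is strictly convex, its second is log-convex and its third is affine. Thus $q$ is strictly convex, and it tends to $+\infty$ at both ends of $(0,1)$.

(a) A pole and an order determine $\lambda=-Q_\alpha(z)$. Suppose that the integral in \eqref{eq:kernel} vanishes for three distinct orders. Then $q$ has exactly two zeros and changes sign at both. Choose a nontrivial combination of the three powers $\xi^\alpha$ that vanishes at these two points. By (F1) it changes sign there and has no other zero. Its product with $q$ has constant sign, yet has integral zero against $t^{T+1}|z-t|^{-2}dt$. This is a contradiction.

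(b) On the two bounding rays $z^{-T}$ is negative, so $q>0$ and $\Im(Q_\alpha+\lambda)>0$. The last inequality also holds on a large circular arc joining the rays. Near the origin $Q_\alpha+\lambda\sim-c_{T+1}z^{-T}$, which is positive on both rays. Cut the sector off at a small radius and traverse its boundary positively. As that radius tends to zero, the argument of $Q_\alpha+\lambda$ changes by $o(1)$ along the rays and the large arc together, and by $2\pi+o(1)$ along the small arc. Hence the sector contains a zero.

Finally, $|\Im z^{-j}|\le j|z|^{-j-1}\Im z$. For $|z|\ge2$, \eqref{eq:c} therefore gives $\Im Q_\alpha(z)\ge(1-\sum_{j\ge1}2^{-j-1})\Im z>0$. \done

{\em Step 2:} We bound the number of poles that two types can share.

\begin{Lemma}\label{lem:five}
Two distinct types have at most five common poles in the upper half-plane.
\end{Lemma}

\noindent{\it Proof:} We may assume that the types are $(\alpha,\lambda_\alpha)$ and $(\beta,\lambda_\beta)$ with $\delta=\beta-\alpha>0$. Below, $\gamma$ stands for either order. On $(0,1)$ define
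\[
\chi(t)=\frac{Q_\alpha(t)+\lambda_\alpha}{t\xi^\alpha\sin\pi\alpha}-\frac{Q_\beta(t)+\lambda_\beta}{t\xi^\beta\sin\pi\beta}.
\]
We first show that $\chi$ has at most ten zeros. The recurrence \eqref{eq:c} gives
\[
z(z-1)Q_\gamma'=(z-1+\gamma)Q_\gamma-\kappa_\gamma z^{-T},\qquad \kappa_\gamma=(T+1-\gamma)c_{T+1}(\gamma)>0 .
\]
With $P_\gamma=\kappa_\gamma t^{-T}+\lambda_\gamma(t-1+\gamma)$, it follows that
\[
f:=t^2(1-t)\xi^\beta\chi'=\frac{\xi^\delta P_\alpha}{\sin\pi\alpha}-\frac{P_\beta}{\sin\pi\beta}.
\]
The Wronskian $W=f'P_\beta-fP_\beta'$ is a positive function times
\[
t(1-t)(P_\alpha'P_\beta-P_\alpha P_\beta')-\delta P_\alpha P_\beta .
\]
This expression is a combination of $t^{-2T},t^{-T},t^{1-T},t^{2-T},1,t,t^2$, and the coefficient of $t^{-2T}$ is nonzero. By (F1), $W$ has at most six zeros and $P_\beta$ has at most two. Apply Rolle's theorem to $f/P_\beta$ on the at most three intervals where $P_\beta\ne0$, and note that a common zero of $f$ and $P_\beta$ is a zero of $W$. Then $f$ has at most nine zeros, so $\chi$ has at most ten.

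Next consider the function
\[
\Psi=z^T\big[(E_\alpha+\lambda_\alpha)(Q_\beta+\lambda_\beta)-(E_\beta+\lambda_\beta)(Q_\alpha+\lambda_\alpha)\big].
\]
It is holomorphic off $[0,1]$, continuous up to each side of this cut, and satisfies $\Psi(\bar z)=\overline{\Psi(z)}$. It is bounded at infinity, because $z^T(Q_\gamma-E_\gamma)=O(1/z)$ by \eqref{eq:tail}. Since $\Im E_\gamma(t+\ii0)=t\xi^\gamma\sin\pi\gamma$, the function $\Im\Psi(t+\ii0)$ is a negative function times $\chi(t)$.

Suppose that there are six common poles in the upper half-plane. Let $D$ be the monic polynomial of degree $12$ that vanishes at them and at their conjugates. Then $D>0$ on $\R$, and $\Psi/D$ is holomorphic off the cut. Let $P$ be the monic polynomial, of degree at most ten, with a simple zero at each sign change of $\chi$. Since $P\Psi/D=O(z^{-2})$, shrinking a large circle onto the cut gives
\[
\int_0^1\frac{P(t)\,\Im\Psi(t+\ii0)}{D(t)}\,dt=0 .
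\]
The integrand has constant sign and finitely many zeros, a contradiction. \done

{\em Step 3:} We show that, in a fixed sector, the two residues at a shared pole are not real multiples of each other. Put $\Sigma=\{z:0<|z|<2,\ \pi/8\le\arg z\le\pi/6\}$.

\begin{Lemma}\label{lem:phase}
There is an absolute constant $T_0\ge96$ such that the following holds for $T\ge T_0$. If $z\in\Sigma$ is a pole of two types $(\alpha,\lambda_\alpha)$ and $(\beta,\lambda_\beta)$ with $\alpha<\beta$, then $Q_\alpha'(z)$ and $Q_\beta'(z)$ are nonzero and their ratio is not real.
\end{Lemma}

\noindent{\it Proof:} Put $\delta=\beta-\alpha$. Throughout, $T$ is sufficiently large and all implied constants are absolute. The notation $X\asymp Y$ means that $X/Y$ lies between two positive absolute constants.

In each of the two cases below we write $Q_\gamma+\lambda_\gamma=A_\gamma+z^{-T}B_\gamma$ for $\gamma\in\{\alpha,\beta\}$. At the common pole, $A_\gamma(z)$ will have the form $e_\gamma(z+\ell_\gamma)$ with $e_\gamma>0$ and $\ell_\gamma\in\R$. Since $A_\gamma=-z^{-T}B_\gamma$ there,
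\[
zQ_\gamma'=A_\gamma K_\gamma,\qquad K_\gamma=T+\frac{zA_\gamma'}{A_\gamma}-\frac{zB_\gamma'}{B_\gamma},\qquad \frac{A_\beta}{A_\alpha}=\frac{B_\beta}{B_\alpha}.
\]
Let $\vartheta=\arg(B_\beta/B_\alpha)$. This is also the angle between $z+\ell_\alpha$ and $z+\ell_\beta$, so
\begin{equation}\label{eq:angle}
\Big|\frac1{z+\ell_\beta}-\frac1{z+\ell_\alpha}\Big|=\frac{|\sin\vartheta|}{\Im z}.
\end{equation}
It suffices to prove that $K_\gamma\ne0$ and that $\omega:=\vartheta+\arg(K_\beta/K_\alpha)$ lies in $(0,\pi)$.

\smallskip
{\em Case 1: $|z|\le3/4$.} Take $A_\gamma=z+\lambda_\gamma-\gamma$ and $B_\gamma=-c_{T+1}(\gamma)F_\gamma$, where
\[
F_\gamma(z)=\sum_{j=0}^{T-1}m_jz^j,\qquad m_j=\frac{c_{T+1-j}}{c_{T+1}}=\prod_{i=0}^{j-1}\frac{T+1-i}{T-i-\gamma}.
\]
For all $\gamma\in[0,1]$ and $j\le T-1$,
\[
m_j\le\frac{(T+1)T}{(T+1-j)(T-j)}\le(j+1)^2,\qquad 0\le T\partial_\gamma m_j\le\frac{Tj}{T-j}\,m_j\le(j+1)^4 .
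\]
For fixed $j$, we have $m_j\to1$ and $T\partial_\gamma m_j\to j$ as $T\to\infty$, uniformly in $\gamma$. Dominated convergence gives
\[
F_\gamma=\frac1{1-z}+o(1),\qquad T\partial_\gamma\log F_\gamma=z\Big(\frac1{1-z}+o(1)\Big),
\]
uniformly for $\gamma\in[0,1]$ and $|z|\le4/5$. At the pole, $\Im(z/(1-z))=\Im z/|1-z|^2\asymp|z|$. Integration from $\alpha$ to $\beta$ gives $\vartheta\asymp\delta|z|/T$.

By Cauchy's estimate, the two values of $zB_\gamma'/B_\gamma$ are $O(1)$ and differ by $O(\delta|z|/T)=O(\vartheta)$. The two values of $zA_\gamma'/A_\gamma=z/(z+\ell_\gamma)$ are $O(1)$, because $|z+\ell_\gamma|\ge\Im z$. By \eqref{eq:angle} they also differ by $O(\vartheta)$. Hence $K_\gamma=T+O(1)$ and $\omega=\vartheta(1+O(1/T))\in(0,\pi)$.

\smallskip
{\em Case 2: $|z|\ge3/4$.} Now $z$ lies in a fixed compact subset of the upper half-plane, and $2\Re z-1>1/4$. Put $\zeta=z-1$. Following \eqref{eq:tail}, take
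\[
A_\gamma=E_\gamma+\lambda_\gamma,\qquad B_\gamma=c_{T+2}(\gamma)S_\gamma,\qquad S_\gamma=\mathbb E\,\frac1{\zeta+\sigma_\gamma},
\]
where $\sigma_\gamma$ has the beta distribution with parameters $1+\gamma$ and $T+2-\gamma$. Its first two moments are
\[
\frac{1+\gamma}{T+3}\qquad\text{and}\qquad\frac{(1+\gamma)(2+\gamma)}{(T+3)(T+4)} .
\]
The ratio of the densities of $\sigma_\beta$ and $\sigma_\alpha$ is increasing, so they can be coupled with $\sigma_\beta\ge\sigma_\alpha$. Then
\[
\frac1{\zeta+\sigma_\beta}-\frac1{\zeta+\sigma_\alpha}=-\frac{\sigma_\beta-\sigma_\alpha}{\zeta^2}+O(\sigma_\beta^2-\sigma_\alpha^2).
\]
Consequently, uniformly on a fixed neighbourhood of the compact set,
\begin{equation}\label{eq:S}
S_\gamma=\frac1\zeta+O(1/T),\qquad \log\frac{S_\beta}{S_\alpha}=-\frac{\delta}{T\zeta}+O(\delta/T^2).
\end{equation}
Thus $T\vartheta=-\delta\Im(1/\zeta)+O(\delta/T)$. By Cauchy's estimate, the two values of $zB_\gamma'/B_\gamma$ are $O(1)$ and differ by $O(\delta/T)$.

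At the pole, and for all $\gamma\in[0,1]$, write $E_\gamma(z)=e_\gamma(z-g_\gamma)$, where
\[
e_\gamma=\frac{\Im E_\gamma(z)}{\Im z}>0,\qquad g_\gamma=\Re z-\Im z\,\cot\big((1-\gamma)\arg z+\gamma\arg\zeta\big).
\]
Then $g_0=0$ and $g_1=1$. Since $0<\arg z<\arg\zeta<\pi$, compactness gives $\partial_\gamma g_\gamma\asymp1$ and $\partial_\gamma\log e_\gamma=O(1)$. Put $g=g_\beta-g_\alpha\asymp\delta$ and $\ell=\ell_\alpha$. Since $\ell_\gamma=\lambda_\gamma/e_\gamma-g_\gamma$, we have $\ell\ge-g_\alpha\ge-1$.

We claim that $\ell\ge-1/8$. Otherwise $g_\alpha>1/8$, so $1/\alpha=O(1)$. Also $\ell$ is then bounded, so \eqref{eq:angle} gives $(z+\ell)/(z+\ell_\beta)=1+O(\delta/T)$. Taking moduli in $A_\beta/A_\alpha=B_\beta/B_\alpha$ and using \eqref{eq:S} yields
\[
\log\frac{c_{T+2}(\beta)}{c_{T+2}(\alpha)}=O(\delta).
\]
This is impossible for large $T$, because on $[\alpha,\beta]$
\[
\partial_\gamma\log c_{T+2}=\frac1\gamma-\sum_{j=1}^{T+1}\frac1{j-\gamma}\le\frac1\alpha-\log T .
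\]
The claim follows.

Since $zE_\gamma'=(1+\gamma/\zeta)E_\gamma$, we have $zA_\gamma'/A_\gamma=U(\gamma,\ell_\gamma)$, where
\[
U(\gamma,l)=\Big(1+\frac\gamma\zeta\Big)\frac{z-g_\gamma}{z+l}=1+\frac\gamma\zeta-\frac{(\zeta+\gamma)(l+g_\gamma)}{\zeta(z+l)} .
\]
Both $U$ and $\partial_\gamma U$ are $O(1)$, uniformly in $l\in\R$. By \eqref{eq:angle}, $U(\beta,\ell_\beta)=U(\beta,\ell)+O(\delta/T)$. Hence $K_\gamma=T+O(1)$ and $K_\beta-K_\alpha=O(\delta)$. More precisely,
\[
K_\beta-K_\alpha=\frac\delta\zeta-\frac{g\zeta+v}{\zeta(z+\ell)}+O(\delta/T),\qquad v=\beta g+\delta(\ell+g_\alpha).
\]
In $T\omega=T\vartheta+\Im(K_\beta-K_\alpha)+O(\delta/T)$, the terms $\delta\Im(1/\zeta)$ cancel. What remains is
\[
T\omega=\frac{\Im z}{|z+\ell|^2}\Big(g+\frac{v\,(\ell+2\Re z-1)}{|\zeta|^2}\Big)+O(\delta/T).
\]
Here $v\ge\delta\max\{\ell,0\}$, and the claim gives $\ell+2\Re z-1\ge\max\{\ell,0\}$. The bracket is therefore at least a positive absolute constant times $\delta(1+\ell^2)$, while $|z+\ell|^2=O(1+\ell^2)$. Together with $T\omega=O(\delta)$, this gives $T\omega\asymp\delta$. Hence $\omega\in(0,\pi)$. \done

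{\em Step 4:} Suppose that
\begin{equation}\label{eq:rel}
\sum_{i=1}^m\frac{r_i}{Q_{\alpha_i}+\lambda_i}=0
\end{equation}
for $m\ge1$ distinct types and nonzero real $r_i$. Every pole of the first type must then be a pole of another type in the sum.

If $T\ge20n$ and $m\le2n$, Lemma~\ref{lem:poles} gives the first type at least $10n-1$ poles in the upper half-plane. By Lemma~\ref{lem:five}, at most $5(2n-1)$ of them are shared. This is a contradiction.

If $T\ge T_0$ and $m$ is arbitrary, Lemma~\ref{lem:poles} gives the first type a pole $z\in\Sigma$, because $T\ge96$. Exactly one other type shares it, say the second. By Lemma~\ref{lem:phase} both poles are simple, and the residue $r_1/Q_{\alpha_1}'(z)+r_2/Q_{\alpha_2}'(z)$ is nonzero. This again contradicts \eqref{eq:rel}.

Since $d=H(\infty,\theta)$, Lemma~\ref{lem:red} and Remark~\ref{rem:merge} prove the first assertion of Proposition~\ref{prop:main}. For $T\ge T_0$ the independence holds for any number of types. Two reduced circuits with the same transfer function therefore have the same set of types, which proves the second assertion. \done

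\subsection{Finite data records}
Now consider the full-memory model \eqref{eq:ss}, with zero initial state and a fixed known input satisfying $u_0\ne0$. The data are the exact values $y_0,\dots,y_{N-1}$.

\begin{Proposition}\label{prop:data}
{\it For every $n\ge1$ and every such input, the following hold.
\begin{itemize}
\item[(a)] If $N\le3n$, the model is unidentifiable at almost every $\theta\in\Theta_n$.
\item[(b)] If $N=3n+1$, it is identifiable at almost every $\theta$, but global identifiability fails on a nonempty open set.
\item[(c)] If $N\ge3n+2$, it is globally identifiable at almost every $\theta$.
\item[(d)] If $N\ge n4^n+1$, it is globally identifiable at every reduced $\theta$.
\end{itemize}}
\end{Proposition}

\smallskip
Define polynomials $h_k(\alpha,\lambda)$ and numbers $\eta_k$ by
\begin{equation}\label{eq:h}
\frac1{(1-w)^\alpha+\lambda w}=\sum_{k\ge0}h_k(\alpha,\lambda)w^k,\qquad \eta_k=\sum_{i=1}^nb_ih_k(p_i).
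\end{equation}
Then $y_k=du_k+\sum_{j<k}\eta_ju_{k-1-j}$. Since $u_0\ne0$, the data are equivalent to $d,\eta_0,\dots,\eta_{N-2}$. From now on $d$ is omitted from $\theta$. The proof again has four steps.

\smallskip
{\em Step 1: the Jacobian.} Use the coordinates $b_i$, $a_i=\alpha_i-\lambda_i$ and $\alpha_i$. Let $J$ be the Jacobian determinant of the polynomial map $\Phi=(\eta_0,\dots,\eta_{3n-1})$ on $\R^{3n}$. We evaluate $J$ at points where every order is $0$ or $1$.

For a polynomial $f=\sum_kf_kt^k$, integration over a large circle gives
\[
L_f:=\sum_kf_kh_k=\frac1{2\pi\ii}\oint\frac{f(z)\,dz}{z-a-\sum_{j\ge1}c_{j+1}(\alpha)z^{-j}} .
\]
At $\alpha\in\{0,1\}$ and for $j\ge1$, \eqref{eq:c} gives $c_{j+1}=0$ and $\partial_\alpha c_{j+1}=\int_0^1t^{j-1}(t-\alpha)\,dt$. Hence $L_f=f(a)$ and $\partial_aL_f=f'(a)$ there. If $f(a)=f'(a)=0$, then also
\[
\partial_\alpha L_f=\int_0^1\frac{f(t)(t-\alpha)}{(t-a)^2}\,dt .
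\]
Put $\Pi=\prod_i(t-a_i)$, and use as rows the polynomials $t^k$ with $k<2n$ and $t^k\Pi^2$ with $k<n$. This unitriangular change of rows makes the Jacobian block triangular. For $\varepsilon=(\alpha_1,\dots,\alpha_n)\in\{0,1\}^n$ we get
\begin{equation}\label{eq:J}
J=V(a)\,\Delta_\varepsilon(a)\prod_ib_i^2,\qquad
\Delta_\varepsilon(a)=\det\Big[\int_0^1\frac{t^k\Pi(t)^2(t-\varepsilon_i)}{(t-a_i)^2}\,dt\Big]_{0\le k<n,\ 1\le i\le n}.
\end{equation}
Here $V$ is a confluent Vandermonde determinant. It does not depend on $\varepsilon$ and is nonzero for distinct $a_i$. Write $\Delta_0$ for $\varepsilon=(0,\dots,0)$ and $\Delta_1$ for $\varepsilon=(1,0,\dots,0)$. Both are polynomials in $a$. We claim that
\begin{itemize}
\item[(i)] $\Delta_0\ne0$ if the $a_i$ are distinct and negative;
\item[(ii)] $\Delta_1\ne0$ if $n\ge2$, $a_1=a_2=0$, and $a_3,\dots,a_n$ are distinct and negative.
\end{itemize}
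Otherwise a nontrivial combination $r$ of the functions $(t-\varepsilon_i)/(t(t-a_i)^2)$ is orthogonal on $(0,1)$, with weight $t\Pi^2$, to all polynomials of degree less than $n$. Now $r$ is the Laplace transform of $s\rho(s)$. In case (i), $\rho$ is a nontrivial combination of the $e^{a_is}$. In case (ii), it is a nontrivial combination of $1,s,e^{a_3s},\dots,e^{a_ns}$. By (F1), applied to $\rho'$ in case (ii), $\rho$ has at most $n-1$ zeros. By (F2) the same holds for $r$. A polynomial with the same sign changes as $r$ contradicts the orthogonality.

In particular $J\not\equiv0$. Where $J\ne0$, any proper subset of the coordinates of $\Phi$ defines a submersion with fibres of positive dimension. This proves (a). Also, the complexification of $\Phi$ is a dominant polynomial map between spaces of equal dimension. Its fibres are finite outside a proper algebraic subset, whose preimage meets $\R^{3n}$ in a null set. This proves the first part of (b).

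\smallskip
{\em Step 2: failure of uniqueness for $N=3n+1$.} There are distinct negative $a_i$ with $\Delta_0\Delta_1<0$. For $n=1$ this holds because $\Delta_0=1/2=-\Delta_1$. For $n\ge2$, work near a point as in (ii). There $\Delta_1$ has constant sign, whereas $\Delta_0$ is nonzero by (i) and changes sign when $a_1$ and $a_2$ are exchanged.

Fix such $a$ and any positive $b$. By \eqref{eq:J} and continuity, for small $\epsilon>0$ the determinant $J$ has opposite signs at the points $\theta^0$ and $\theta^1$ with orders $(0,\epsilon,\dots,\epsilon)$ and $(1,\epsilon,\dots,\epsilon)$. Since $h_k=a^k$ at both $\alpha=0$ and $\alpha=1$, changing $\alpha_1$ from $0$ to $1$ does not change $\Phi$.

The inverse function theorem now gives a diffeomorphism $\theta\mapsto\theta^*$ between neighbourhoods of $\theta^0$ and $\theta^1$ that preserves $\Phi$. Its Jacobian is negative. On the hyperplane $\alpha_1=0$ it only replaces $\alpha_1$ by $1$, so $\partial\alpha_1^*/\partial\alpha_1<0$ there. Small positive values of $\alpha_1$ therefore give values of $\alpha_1^*$ slightly below $1$. Both vectors are admissible, since their coordinates $a_i$ are negative. All orders of $\theta$ are small, so $\theta^*$ is not a permutation of $\theta$. This completes (b).

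\smallskip
{\em Step 3: generic uniqueness for $N=3n+2$.} The following property of the $h_k$ is needed.

\begin{Lemma}\label{lem:sf}
If $L$ is a nontrivial finite linear combination of the $h_k$, then $L$ and its gradient vanish simultaneously at only finitely many points.
\end{Lemma}

\noindent{\it Proof:} Expanding \eqref{eq:h} in powers of $\lambda$ shows that $h_k$ has total degree $k$, with leading form
\[
\sum_{l=0}^k(-\lambda)^l\frac{((l+1)\alpha)^{k-l}}{(k-l)!}=[w^k]\frac1{e^{-\alpha w}+\lambda w}=\det(\alpha M_k-\lambda I).
\]
Here $M_k=[1/(j-i+1)!]_{i,j=1}^k$, with zero entries for $j-i+1<0$. The last equality is the determinant formula for the reciprocal of a power series. Setting $\lambda=0$ gives $\det M_k=1/k!$. As $M_k$ is a submatrix of the Toeplitz matrix in (F3), it has distinct eigenvalues. The leading form of $h_k$ thus has no repeated factor.

The leading form of $L$ is a nonzero multiple of one of these forms, so $L$ has no repeated factor either. A plane algebraic curve without multiple components has finitely many singular points. \done

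Write $h=(h_0,\dots,h_{3n})$ and $\widehat\Phi=\sum_ib_ih(p_i)\in\R^{3n+1}$. The set where global identifiability fails is semialgebraic. Suppose that it is not null. By semialgebraic selection and generic smoothness \cite{BCR}, there are an open box on which $J\ne0$ and a smooth map $\theta\mapsto\theta^*$ on this box, such that $\theta^*$ is admissible, is not a permutation of $\theta$, and satisfies $\widehat\Phi(\theta^*)=\widehat\Phi(\theta)$.

The image of $D\widehat\Phi(\theta)$ is the hyperplane spanned by the $3n$ independent vectors $h(p_i)$, $\partial_\alpha h(p_i)$ and $\partial_\lambda h(p_i)$. It depends on $p=(p_1,\dots,p_n)$ but not on $b$. By the chain rule it lies in the image of $D\widehat\Phi(\theta^*)$, and by dimension the two images are equal. A normal vector $(f_k)$ of this hyperplane therefore gives a polynomial $\sum_kf_kh_k$ that vanishes with its gradient at every $p_j^*$. By Lemma~\ref{lem:sf} and continuity, $p_j^*$ does not depend on $b$.

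Varying $b$ now shows that the $h(p_j^*)$ span the same $n$-dimensional space $X$ as the $h(p_i)$. Thus
\[
h(p_j^*)=\sum_i\mu_{ji}(p)\,h(p_i)
\]
with smooth $\mu_{ji}$. Differentiate with respect to $p$ and reduce modulo $X$. The left side has rank at most two. The right side has rank twice the number of $i$ with $\mu_{ji}\ne0$. Since $h_0=1$, it follows that $h(p_j^*)=h(p_i)$ for some $i$.

The values $h_1=a$, $h_2=a^2+c_2$ and $h_3=a^3+2ac_2+c_3$ determine $a$ and $c_3/c_2$, so $p_j^*=p_i$. The $h(p_j^*)$ are independent, so the types agree up to a permutation, and then the weights agree too. This contradiction proves (c).

\smallskip
{\em Step 4: all reduced vectors.} Under the substitution $w=1-e^s$, the series in \eqref{eq:h} becomes the meromorphic function
\[
G_p(s)=\frac1{e^{\alpha s}-\lambda(e^s-1)} .
\]

\begin{Lemma}\label{lem:inf}
The functions $G_p$ of distinct types are linearly independent.
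\end{Lemma}

\noindent{\it Proof:} Write $s=\sigma+\ii\tau$. First, distinct types have no common pole with $0<\tau\le3\pi$. At such a pole both values of $\lambda$ would be positive, the orders would differ, say $\alpha<\beta$, and $e^{(\beta-\alpha)s}$ would be positive. Hence $(\beta-\alpha)\tau=2\pi$, so $\tau>2\pi$ and $0<\alpha\tau<\tau-2\pi$. But $e^{\alpha s}$ is a positive multiple of $e^s-1$, whose argument lies in $[\tau-2\pi,\pi]$. This is a contradiction.

Second, every type with $\lambda>0$ has a pole in this strip. If $\alpha=1/k$ with $k\in\{2,3\}$, the polynomial $\lambda v^k-v-\lambda$ has exactly one positive zero, counted with multiplicity. It therefore has a zero with $0<\arg v\le\pi$, and $s=k\log v$ is a pole. For other $\alpha$, let $\tau$ range over
\[
(\pi/\alpha,\,2\pi)\quad\text{if }\alpha>\tfrac12,\qquad
\big(2\pi,\,\min\{\pi/\alpha,\,2\pi/(1-\alpha)\}\big)\quad\text{if }\alpha<\tfrac12 .
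\]
In both cases the endpoint other than $2\pi$ lies strictly between $\pi$ and $3\pi$. Define $\sigma$ by $e^\sigma=-\sin(\alpha\tau)/\sin((1-\alpha)\tau)>0$. Then
\[
e^{(1-\alpha)s}-e^{-\alpha s}=\frac{|\sin\tau|}{|\sin(\alpha\tau)|^{\alpha}\,|\sin((1-\alpha)\tau)|^{1-\alpha}} .
\]
This tends to $0$ at the endpoint $2\pi$ and to $\infty$ at the other endpoint. It thus takes the value $1/\lambda$, which gives a pole.

A linear relation can therefore involve only types with $\lambda=0$. Their functions $e^{-\alpha s}$ are independent by (F1). \done

Take $m=2n$ distinct types, and suppose that $\sum_ir_ih_k(p_i)=0$ for all $k<n4^n$, with real $r_i$. Then $\sum_ir_iG_{p_i}$ vanishes at $s=0$ to order at least $n4^n$, and so does its numerator
\[
\sum_ir_i\prod_{j\ne i}\big(e^{\alpha_js}+\lambda_j(1-e^s)\big).
\]
This is a combination of exponentials with exponents $k+\sum_{j\in S}\alpha_j$, where $S\subset\{1,\dots,m\}$ and $0\le k<m-|S|$. There are at most $\sum_S(m-|S|)=m2^{m-1}=n4^n$ such exponents. By (F1) the numerator is identically zero, and Lemma~\ref{lem:inf} gives $r_i=0$ for all $i$. Lemma~\ref{lem:red} now proves (d), which completes Proposition~\ref{prop:data}. \done

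\section{Conclusions}
For every $n$ and $T\ge\min\{20n,T_0\}$, the discretised FO-ECM is determined by its transfer function, up to the ordering of its branches, exactly when no two branches have the same type. For exact records of the full-memory model that start from rest with a nonzero input, $3n+2$ samples are necessary and sufficient for global identifiability almost everywhere. The least admissible $T_0$ has not been determined, and the bound $n4^n+1$ for all reduced circuits is shown to be sharp only for $n=1$. Sensitivity to measurement noise is not addressed.

\end{document}
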